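# DICTIONARY LEARNING UNDER SKEWED GENERATIVE PRIORS FROM AN INITIALIZATION BURIED IN GAUSSIAN NOISE

Claude

*Autonomous unpublished manuscript*

## ABSTRACT

In dictionary learning under a generative prior, one observes $y=A^*G(z)+\eta$ for a known $G$ and seeks $A^*\in\mathbb R^{m\times n}$. The existing guarantee for general $G$ needs a decoding oracle and an initial guess whose columns lie within distance $1$ of the unit-norm columns of $A^*$. We show that a guess with random errors can be far worse. Suppose that $A^*$ is square and well conditioned, and that the third moment of the prior satisfies a balance condition computable from $G$ alone. Then a guess corrupted by i.i.d. Gaussian noise of norm $\sqrt n/\mathrm{polylog}\,n$ per column suffices. In polynomial time, we match any fixed number of moments, and we recover $A^*$ when the Jacobian of those moments is polynomially well conditioned. Under the Learning with Errors assumption, the exponent $1/2$ is optimal for moment matching. We also treat overcomplete Gaussian dictionaries with $m\ge n^{2/3+\alpha}$, for priors whose third moment has a well-conditioned Jacobian. Finally, for dictionaries of full column rank, we prove convergence from a constant relative distance in spectral norm under every bounded prior with invertible covariance. None of these results needs an oracle or independent coefficients.

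## 1 INTRODUCTION

Classical dictionary learning explains data as sparse combinations of unknown atoms. Anonymous (n.d.) proposed replacing sparsity by a known generative model $G$ for the coefficients. This allows arbitrary dependencies between atoms. It also describes a simple form of transfer learning, in which one freezes a pretrained generator and learns a new last layer.

That work analyzes alternating minimization. It assumes a decoding oracle, an initialization with column error $\Delta<1$, and a technical inequality between the parameters. Its experiments succeed from random initializations, and its authors expect that the inequality can be weakened. This raises a basic question: how much must one know about the dictionary in advance, when the prior is given to us and need not be sparse, independent or random?

Some advance knowledge is necessary, since we show that the problem can encode lattice problems. However, very little is needed. A random unit vector has correlation about $1/\sqrt n$ with a given atom. For square, well-conditioned dictionaries and balanced priors, correlation $\mathrm{polylog}(n)/\sqrt n$ suffices, provided the rest of the guess is independent Gaussian noise.

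Our method never decodes a sample. It passes the noisy guess through two third moment tensors, that of the prior and that of the data. This operation preserves the true dictionary and shrinks the spectral norm of independent noise. The analysis uses no decomposition of either tensor, which is why it tolerates arbitrary dependencies.

### 1.1 Our contributions

- **A basin for every prior (Theorem 5.1).** For a dictionary of full column rank, a constrained Gauss–Newton method converges geometrically from a constant relative distance in spectral norm. The prior need only be bounded, with invertible covariance. Neither the radius nor the rate depends on it.
- **Recovery from a barely correlated guess (Theorem 5.2).** This is our main result. For balanced priors and well-conditioned dictionaries of full column rank, every entry of the guess may carry Gaussian noise of size $1/\mathrm{polylog}\,n$. For comparison, a typical entry of $A^*$ has size $1/\sqrt m$.
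- **Overcomplete dictionaries (Theorem 5.3).** For Gaussian $A^*$ with $n^{2/3+\alpha}\le m\le n$, Gaussian column error $m/n^{1/2+\alpha}$ is tolerable when the third moment has a well-conditioned Jacobian.
- **A lower bound (Theorem 5.4).** Under Learning with Errors (LWE), moment matching in the setting of Theorem 5.2 is hard at entrywise noise $n^\alpha$. Under subexponential LWE, it is hard at entrywise noise $\mathrm{polylog}\,n$.

The large errors above must be random. We handle adversarial errors only when their spectral norm is small.

**Notation.** For matrices, $\|\cdot\|$ is the spectral norm and $\mathrm{sym}\,X=(X+X^T)/2$. For vectors and tensors, $\|\cdot\|$ is the Euclidean norm. A matrix acts on a tensor of order $j$ by $M\cdot T=M^{\otimes j}T$, and on a list of tensors entry by entry. We write $X*T=\frac{d}{dt}(e^{tX}\cdot T)|_{t=0}$. For a symmetric 3-tensor $T$, let $T_{(1)}$ be its $n\times n^2$ flattening, let $M_u=T(u,\cdot,\cdot)$, and let $M_i=M_{e_i}$. Set
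$$Q(T)=T_{(1)}T_{(1)}^T=\sum_iM_i^2,\qquad\text{so that}\qquad \|M_u\|_F^2=u^TQ(T)u .$$

## 2 RELATED WORK

**Dictionary learning.** Provable algorithms such as those of Arora et al. (2015) and Barak et al. (2015) use sparsity or related moment conditions. The closest result to ours is due to Anandkumar et al. (2017). They study a tensor $\sum_j\lambda_ja_j^{\otimes3}$ with $n=o(m^{3/2})$ random components, and show that power iteration succeeds from correlation $m^\beta\sqrt n/m$. In our language, their prior has a diagonal third moment. Theorem 5.3 reaches the same exponents without diagonal structure, given knowledge of the prior. Our cleaning step is a matrix-valued relative of their power iteration.

**Generative priors for inverse problems.** Bora et al. (2017) and Hand & Voroninski (2018) recover a signal under a generative prior when the measurement matrix is known. Anonymous (n.d.) introduced the model studied here, in which it is unknown. Remark 2 compares our guarantees with theirs.

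**Learning linear transformations.** Frieze et al. (1996) and Arora et al. (2012) learn a linear image of independent coordinates. For general priors, whitening leads to orthogonal tensor isomorphism. That problem is at least as hard as graph isomorphism (Chen et al., 2024), but it is easy for random tensors (Chizewer et al., 2026). Our results make no randomness assumption on the tensor. Our lower bound builds on the link between torus actions and lattice problems in Bürgisser et al. (2024).

**Tools.** Our balancing step is a regularized form of tensor scaling (Kempf & Ness, 1979; Bürgisser et al., 2019). We also use Gaussian cloning, as in Brennan et al. (2018), and truncated matrix means, following Minsker (2018). Our Gauss–Newton constraint is motivated by the convexity of small spectral-norm balls in unitary groups (Andruchow & Larotonda, 2010).

## 3 PROBLEM FORMULATION

We observe i.i.d. samples $y=A^*x+\eta$, where $x=G(z)\in\mathbb R^n$.

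**Assumption 1 (Prior and noise.)** We can sample $x$. It satisfies $\|x\|\le R$, and its covariance $C$ is invertible. The noise $\eta\sim N(0,\Sigma)$ is independent of $x$, and $\Sigma$ is known.

**Assumption 2 (Initialization.)** We are given $\sigma\ge0$ and
$$A^0=A^*+B+\sigma Z.$$
Here $B$ is an unknown fixed matrix, and $Z$ has i.i.d. $N(0,1)$ entries, independent of everything else. The random error in a column has norm about $\sigma\sqrt m$. For example, suppose the entries of $A^*$ and of a pretrained layer form i.i.d. correlated, centered Gaussian pairs. Then a multiple of the pretrained layer has this form.

**Assumption 3 (Full column rank.)** The matrix $A^*$ has rank $n$, and $\|(A^*)^+\|\le\omega$ for a known $\omega$.

To state the last assumption, let $T_0$ be the third central moment of $C^{-1/2}x$. For $\lambda>0$, let $W_\lambda$ minimize
$$\Phi_\lambda(W)=\tfrac13\|W^{1/2}\cdot T_0\|^2+\lambda\operatorname{tr}W-\log\det W$$
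over positive definite $W$. Put $Q_\lambda=Q(W_\lambda^{1/2}\cdot T_0)$. Subsection A.2 shows that $W_\lambda$ is unique, that it is efficiently computable, and that $Q_\lambda=I-\lambda W_\lambda$.

**Assumption 4 (Balance.)** The prior is *$(K,d)$-balanced*: for known $\lambda>0$ and $K\ge1$, at most $d$ eigenvalues of $Q_\lambda$ are below $1/K$.

Informally, after a change of coordinates, all but $d$ directions contribute comparably to the third moment. Centrally symmetric priors have $d=n$.

**Remark 1.** There are two simple sufficient conditions for $d=0$.

(a) If $Q(T_0)$ has condition number $\kappa$, the prior is $(16\kappa,0)$-balanced. Take $\lambda^3=2\|Q(T_0)\|$. Since $W_\lambda\preceq I/\lambda$, we have $Q_\lambda\preceq I/2$. Hence $W_\lambda\succeq I/(2\lambda)$, and $Q_\lambda\succeq I/(16\kappa)$.

(b) Suppose $T_0$ is *semistable*, meaning that $\inf_{\det M=1}\|M\cdot T_0\|>0$. This holds outside a proper algebraic set of cubic forms. Then the prior is $(2,0)$-balanced for all small enough $\lambda$. Indeed, $\Phi_0$ is bounded below, and $\lambda\operatorname{tr}W_\lambda\le\Phi_0(W)-\inf\Phi_0+\lambda\operatorname{tr}W$ for every $W$. Thus $\lambda W_\lambda\to0$. The size of $\lambda$ affects only our time and sample bounds.

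**Goal.** Fix $D\ge3$. Let $\mu_D$ list the mean of $x$ and its central moments of orders $2,\dots,D$. Let $\gamma_D$ be the smaller of $1$ and the least nonzero singular value of the Jacobian $X\mapsto X*\mu_D$ on $\mathbb R^{n\times n}$. We say that $\hat A$ *$(D,\epsilon)$-recovers* $A^*$ if both of the following hold.

- **(R1)** $\|\hat A\cdot\mu_D-A^*\cdot\mu_D\|\le\epsilon$.
- **(R2)** $\|\hat A-A^*H\|_F\le\epsilon/\gamma_D$ for some $H$ with $H\cdot\mu_D=\mu_D$. If the Jacobian is injective, then $H=I$.

Let $\Lambda$ be a known bound on $m,n,R,\|C^{-1}\|,\|A^*\|,\|\Sigma\|$, and on $\omega,K,\lambda,1/\lambda$ where they occur. We write poly for a polynomial in $\Lambda$. An algorithm is *efficient* if it uses polynomially many samples and arithmetic operations in $\Lambda$ and $1/\epsilon$. Degrees may depend on the fixed constants $D$ and $\alpha$.

## 4 OUR ALGORITHM

Set $\rho=1/(30D)$, $h=1/(2K)$ and $t_*=\lceil2K\log n\rceil$. For symmetric 3-tensors $T,T'$ with $Q=Q(T)\preceq I$ and $Q'=Q(T')\preceq I$, define
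$$\mathcal T(X,Y)=T'_{(1)}(X\otimes Y)T_{(1)}^T,\qquad P=(hI-Q)_+^{1/2},\qquad L=(I-Q-P^2)^{1/2}.$$
Define $P'$ and $L'$ from $Q'$ in the same way. If $m>n$, we first project onto the top $n$ principal directions of the signal.

> **Algorithm 1: Balance, clean and refine**
>
> **Inputs:** samples of $y$, a sampler for $x$, and $A^0,\sigma$.
>
> **Balance:** Whiten the prior and the data, and minimize $\Phi_\lambda$ for each. This gives coordinate changes $S,S'$ such that $S'A^*S^{-1}$ is close to an orthogonal matrix $U$. Let $T,T'$ be the estimated third moments in these coordinates. Let $\mu,\mu'$ be the estimated lists of moments.
>
> **Clone:** Draw standard Gaussian matrices $Z_1,\dots,Z_J$, with average $\bar Z$. Form the $J$ guesses $\mathcal F\big(A^0+\sigma\sqrt J(Z_j-\bar Z)\big)$, where $\mathcal F$ is the linear filter of Lemma A.3.
>
> **Clean:** Using a fresh guess for each $Y_t$ and $Y_t'$, set $X_0=Y_0$ and
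> $$X_t=\mathcal T(X_{t-1},Y_t)+L'X_{t-1}L+P'Y_t'P,\qquad t=1,\dots,t_*.\tag{1}$$
> Repeat $O(\log n)$ times and combine the results by Lemma A.1. Let $O_0$ be the nearest orthogonal matrix.
>
> **Refine:** For $t=0,1,\dots$, let $X$ minimize $\|O_t\cdot(\mu+X*\mu)-\mu'\|$ subject to
> $$X^T=-X,\qquad\|X\|\le2\rho,\qquad\mathrm{sym}\big(O_0^TO_t(I+X)\big)\succeq(1-\rho^2/4)I.\tag{2}$$
> Set $O_{t+1}=O_te^{X/8}$.
>
> **Return:** $\hat A=S'^{-1}O_tS$ after $O(\log(\Lambda/\epsilon))$ refinement steps.

To motivate (1), suppose that $T'=U\cdot T$ and that all the matrices on the right equal $U$. The three terms are then $UQ$, $UL^2$ and $UP^2$, which sum to $U$. The first term cleans the noise. The second carries over the part of the iterate that the first does not reproduce. The third refreshes the at most $d$ directions on which cleaning is too slow.

## 5 THEORETICAL RESULTS

We begin with the statement that needs no balance. Below, $c>0$ is an absolute constant, and $c_D>0$ depends only on $D$.

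**Theorem 5.1 (A basin for every prior).** *Let Assumptions 1–3 hold with $\sigma=0$ and $\omega\|B\|\le c/D^2$. Run Algorithm 1 with $\lambda=1$, skipping Clone and Clean, and let $O_0$ be the orthogonal matrix nearest to $\mathcal F(A^0)$. This is efficient, and it $(D,\epsilon)$-recovers $A^*$ with probability at least $0.9$.*

**Remark 2.** Assumption 6 of Anonymous (n.d.) reads $\nu\|C^*\|+10n\|C^{-1}\|R^2/\gamma\le1/4$, in that paper's notation. It implies $\|C^{-1}\|\ge\frac34\|(C^*)^{-1}\|\ge3n/(4R^2)$, and hence $\gamma\ge30n^2$. But unit-norm columns give $\|A^*\|\le\sqrt n$. So for nonconstant $G$, the restricted eigenvalue $\gamma$ with zero offset is at most $\sqrt n$. The hypotheses of the exact recovery theorem there therefore cannot be met by a nonconstant prior.

Our main result allows a much worse guess.

**Theorem 5.2 (Recovery from a barely correlated guess).** *Let Assumptions 1–4 hold with $n\ge2$ and*
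$$\omega\sigma\le\frac{c_D}{K^3\sqrt{d+1}\,\log^3n},\qquad\omega\|B\|\le\frac{c_D}{K^2\log^2n}.$$
*Then Algorithm 1 is efficient, and it $(D,\epsilon)$-recovers $A^*$ with probability at least $0.9$.*

When $\omega$, $K$ and $d$ are at most polylogarithmic, the permitted column error is $\sqrt m/\mathrm{polylog}\,n$. A variant of the algorithm handles $m<n$.

**Theorem 5.3 (Overcomplete Gaussian dictionaries).** *For every $\alpha>0$ there is an $\alpha'>0$ such that the following holds for large $n$. Let Assumptions 1 and 2 hold with $B=0$. Let $A^*$ have i.i.d. $N(0,1/m)$ entries, and suppose that*
$$n^{2/3+\alpha}\le m\le n,\qquad\sigma\sqrt m\le m/n^{1/2+\alpha}.$$
*Suppose that the third central moment $T$ of $x$ satisfies $\|T_{(1)}\|\ge1/\Lambda$ and*
$$\|X*T\|\ge n^{-\alpha'}\,\|T_{(1)}\|\,\|X\|_F\qquad\text{for all }X\in\mathbb R^{n\times n}.\tag{3}$$
*Then an efficient algorithm returns $\hat A$ with $\|\hat A-A^*\|_F\le\epsilon$, with probability at least $0.9$.*

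For example, (3) holds for $T=\sum_ie_i^{\otimes3}+E$ whenever $E$ is symmetric and $\|E_{(1)}\|\le1/2$. The diagonal part contributes at least $\sqrt3\|X\|_F$, and $E$ contributes at most $\frac32\|X\|_F$. The theorem also permits $m<\dim z$, where individual samples generally cannot be decoded.

For the lower bound, recall the LWE problem (Regev, 2009). One must distinguish samples $(a,\langle a,s\rangle/q+e\bmod1)$ from uniform samples, where $a\in\mathbb Z_q^\ell$ is uniform and $e\sim N(0,\varsigma^2)$. We use two standard hardness assumptions, each for a suitable modulus $q\le2^\ell$.

- *Polynomial LWE:* for every constant $b$, no polynomial-time algorithm has constant advantage when $\varsigma=\ell^{-b}$.
- *Subexponential LWE:* for some $b>0$, no algorithm running in time $2^{\ell^b}$ has constant advantage when $\varsigma=2^{-\ell^b}$.

**Theorem 5.4 (The exponent is optimal).** *Consider orthogonal dictionaries, with $\Sigma=0$ and $B=0$. Consider explicitly given $(32,0)$-balanced priors with four latent variables and $\Lambda=n^{O(1)}$. Under polynomial LWE, for every $\alpha>0$, no efficient algorithm achieves (R1) for $D=4$ with probability $0.9$ on all such instances when $\sigma=n^\alpha$. Under subexponential LWE, the same holds when $\sigma$ is a sufficiently large fixed power of $\log n$.*

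These priors can be decoded to inverse-polynomial accuracy by grid search. An oracle for that task therefore would not help.

### 5.1 Proof of recovery (outline)

We measure a centered random matrix $N$ in two norms:
$$v(N)=\sup_{\|E\|_F=1}\big(\mathbb E\langle E,N\rangle^2\big)^{1/2},\qquad w(N)=\max\big(\|\mathbb ENN^T\|,\|\mathbb EN^TN\|\big)^{1/2}.$$
The first is the size of an entry, and the second is a proxy for the spectral norm. For $n\times n$ matrices, $w\le\sqrt n\,v$, with equality for i.i.d. noise. The next lemma shows that $\mathcal T$ removes this factor of $\sqrt n$. All proofs are in Appendix A.

**Lemma 5.5 (Noise passing through two tensors.)** *Suppose $Q,Q'\preceq I$. Let $N,\Xi$ be independent centered random matrices, and let $Y$ be fixed. Then*
$$v(\mathcal T(N,Y))\le v(N)\|Y\|,\qquad w(\mathcal T(N,Y))\le v(N)\|Y\|,$$
$$v(\mathcal T(N,\Xi))\le v(N)v(\Xi),\qquad w(\mathcal T(N,\Xi))\le w(N)v(\Xi).$$

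Along the recursion (1), $v$ therefore grows slowly, while $w$ falls geometrically to nearly the same level.

**Lemma 5.6 (Cleaning.)** *Suppose $Q,Q'\preceq I$ each have at most $d$ eigenvalues below $h$. Let $U$ be orthogonal. Let the guesses be i.i.d., with*
$$\|\mathbb EY-U\|\le\beta\le1/(12t_*),\qquad v(Y-\mathbb EY)\le\xi\le\min(h/2,t_*^{-1/2}).$$
*If $\|T'-U\cdot T\|\le c\beta^2$, then*
$$\|\mathbb EX_{t_*}-U\|\le12t_*\beta,\qquad w(X_{t_*}-\mathbb EX_{t_*})=O\big(K\xi\sqrt{t_*+d}\big).$$

This brings us within a constant spectral distance of $U$. From there, the linearization error of Gauss–Newton is a small multiple of the current residual, however ill conditioned the Jacobian is.

**Lemma 5.7 (Refinement.)** *Let $\mu$ be any list of tensors of order at most $D$. Let $U,O_0$ be orthogonal, with $\|O_0-U\|\le\rho/2$ and $\|\mu'-U\cdot\mu\|\le\delta$. Solve each convex program in Refine to additive accuracy $\delta$. Then*
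$$r_t:=\|O_t\cdot\mu-U\cdot\mu\|\le0.9^t\,r_0+10\delta.$$
*Moreover, $U=O_te^X$ for a skew-symmetric $X$ with $\|X\|\le2\rho$ and $\|X*\mu\|\le2r_t$.*

In the overcomplete case, a Gaussian block of rows $A_i$ makes $A_i^TA_i$ a noisy copy of the identity. Lemma 5.5 then controls this noise together with the noise in the guess.

### 5.2 Proof of the lower bound (outline)

The hard dictionary rotates each of $n/2$ planes by a secret angle. The prior couples the phases of triples of planes, so the data reveal only noisy linear equations in the angles. We choose these equations to encode an LWE instance. Only a few planes carry the secret, so a sufficiently noisy initialization can be simulated without knowing it.

## 6 CONCLUSION

For square, well-conditioned dictionaries and priors with polylogarithmic balance parameters, efficient moment matching tolerates Gaussian initialization error $\sqrt n$ per column, up to logarithmic factors. Under subexponential LWE, it cannot tolerate more. Several questions remain. We do not know whether the dependence on $K$ and $d$ is necessary. Symmetric priors would need a cleaning step based on fourth moments. In the overcomplete case, we have no lower bound, and we do not treat non-Gaussian dictionaries.

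## REFERENCES

A. Anandkumar, R. Ge, and M. Janzamin. Analyzing tensor power method dynamics in overcomplete regime. *JMLR*, 2017.

E. Andruchow and G. Larotonda. The rectifiable distance in the unitary Fredholm group. *Studia Mathematica*, 2010.

Anonymous. Dictionary learning under generative coefficient priors, with applications to compression. Manuscript under double-blind review, n.d.

S. Arora, R. Ge, A. Moitra, and S. Sachdeva. Provable ICA with unknown Gaussian noise, with implications for Gaussian mixtures and autoencoders. *NeurIPS*, 2012.

S. Arora, R. Ge, T. Ma, and A. Moitra. Simple, efficient, and neural algorithms for sparse coding. *COLT*, 2015.

B. Barak, J. Kelner, and D. Steurer. Dictionary learning and tensor decomposition via the sum-of-squares method. *STOC*, 2015.

R. Bhatia. *Positive Definite Matrices*. Princeton University Press, 2007.

A. Bora, A. Jalal, E. Price, and A. Dimakis. Compressed sensing using generative models. *ICML*, 2017.

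M. Brennan, G. Bresler, and W. Huleihel. Reducibility and computational lower bounds for problems with planted sparse structure. *COLT*, 2018.

P. Bürgisser, C. Franks, A. Garg, R. Oliveira, M. Walter, and A. Wigderson. Towards a theory of non-commutative optimization. *FOCS*, 2019.

P. Bürgisser, M. L. Doğan, V. Makam, M. Walter, and A. Wigderson. Complexity of robust orbit problems for torus actions and the abc-conjecture. *CCC*, 2024.

Z. Chen, J. Grochow, Y. Qiao, G. Tang, and C. Zhang. On the complexity of isomorphism problems for tensors, groups, and polynomials III: actions by classical groups. *ITCS*, 2024.

J. Chizewer, S. Everett, D. Mithal, and Y. Qiao. Random tensor isomorphism under orthogonal and unitary actions. arXiv:2603.27128, 2026.

A. Frieze, M. Jerrum, and R. Kannan. Learning linear transformations. *FOCS*, 1996.

P. Hand and V. Voroninski. Global guarantees for enforcing deep generative priors by empirical risk. *COLT*, 2018.

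G. Kempf and L. Ness. The length of vectors in representation spaces. *Lecture Notes in Mathematics* 732, 1979.

S. Minsker. Sub-Gaussian estimators of the mean of a random matrix with heavy-tailed entries. *Annals of Statistics*, 2018.

O. Regev. On lattices, learning with errors, random linear codes, and cryptography. *JACM*, 2009.

J. Tropp. User-friendly tail bounds for sums of random matrices. *Foundations of Computational Mathematics*, 2012.

## A APPENDIX

### A.1 Preliminaries

We use two inequalities from Tropp (2012).

- *Matrix Hoeffding.* The average of $J$ independent centered $p\times q$ matrices of norm at most $b$ has norm above $u$ with probability at most $(p+q)e^{-Ju^2/8b^2}$.
- *Gaussian series.* If $Q(T)\preceq I$ and $\zeta\sim N(0,I_n)$, then $\Pr(\|M_\zeta\|\ge u)\le2ne^{-u^2/2}$.

Throughout, $\delta$ is a sufficiently small inverse polynomial in $\Lambda/\epsilon$. The cumulants of $y$ and $A^*x$ agree, except that the covariances differ by $\Sigma$. Hence $\mu_D$ and $A^*\cdot\mu_D$ can be estimated efficiently to accuracy $\delta/\mathrm{poly}$, with probability $0.99$. We condition on this event.

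Suppose $m>n$. Let the rows of $\Pi$ be the top $n$ eigenvectors of an estimate of $\operatorname{Cov}(A^*x)$, computed from separate samples. Then $\|\Pi^T\Pi A^*-A^*\|\le\mathrm{poly}\cdot\delta$. The data $\Pi y$ and the guess $\Pi A^0$ satisfy our assumptions for the square dictionary $\Pi A^*$, with $\omega$ at most doubled. We multiply the final output by $\Pi^T$. So in Theorems 5.1 and 5.2 we may assume $m=n$.

**Lemma A.1 (Truncated mean.)** *Let $X$ be a random matrix with at most $n$ rows and $n$ columns. Suppose $w(X-\mathbb EX)\le w_0$ and $\|\mathbb EX\|\le2^jw_0$, for known $w_0$ and $j\ge1$. From $O(j\log(nj))$ independent copies, one can estimate $\mathbb EX$ to spectral error $w_0$ with probability $0.99$.*

*Proof.* Suppose we hold $M$ with $\|M-\mathbb EX\|\le s$, where $s\ge w_0$. The symmetric dilation $H$ of $X-M$ satisfies $\mathbb EH^2\preceq2s^2I$. Clip the singular values of $X-M$ at $8s$. This changes $H$ by a matrix between $-H^2/(8s)$ and $H^2/(8s)$, so it changes the mean by at most $s/4$.

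By matrix Hoeffding, the average of $O(\log(nj))$ fresh clipped copies is within $s/4$ of its mean, except with probability $0.01/j$. Adding this average to $M$ halves $s$. Start from $M=0$ and repeat $j$ times. ∎

### A.2 Balancing and filtering

**Lemma A.2 (Balancing.)** *One can efficiently compute matrices $S,S'$ and symmetric tensors $T,T'$ with the following properties. The norms of $S^{\pm1}$ and $S'^{\pm1}$ are at most poly. Both $Q(T)$ and $Q(T')$ are at most $I$, and their spectra are within $\delta$ of that of $Q_\lambda$. For some orthogonal $U$,*
$$\|S'A^*S^{-1}-U\|\le\delta,\qquad\|T'-U\cdot T\|\le\delta.$$

*Proof.* Write $T_W=W^{1/2}\cdot T_0$. For symmetric $H$, consider the geodesic $W^{1/2}e^{tH}W^{1/2}$. At $t=0$, the first derivative of $\Phi_\lambda$ along it is $\langle H,\nabla\rangle$, where
$$\nabla=Q(T_W)+\lambda W-I.$$
The second derivative is $\frac13\|H*T_W\|^2+\lambda\operatorname{tr}(H^2W)$. It lies between $\lambda\,\lambda_{\min}(W)\|H\|_F^2$ and $(3\|T_W\|^2+\lambda\operatorname{tr}W)\|H\|_F^2$. Also, $\Phi_\lambda$ tends to infinity as $W$ degenerates or grows. So it has a unique minimizer, at which $\nabla=0$.

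Suppose $\|\nabla\|_F\le1/2$. Then $\lambda W\preceq\frac32I$, and
$$\tfrac12I\preceq Q(T_W)+\lambda W\preceq(\|T_0\|^2\|W\|^2+\lambda)W.$$
Thus $W$ lies in the set $\{I/\mathrm{poly}\preceq W\preceq\mathrm{poly}\cdot I\}$. This set is geodesically convex, and $\Phi_\lambda$ is $1/\mathrm{poly}$-strongly convex on it. Therefore
$$\|W-W_\lambda\|_F\le\mathrm{poly}\cdot\|\nabla\|_F.\tag{4}$$

Next, $\frac\lambda2\operatorname{tr}W-\log\det W\ge-\mathrm{poly}$ for every $W$. So $\|T_W\|^2$ and $\operatorname{tr}W$ are at most poly on the set $\{\Phi_\lambda\le\Phi_\lambda(I)\}$. They change by at most a constant factor along a geodesic of length one. Hence gradient descent $W\leftarrow W^{1/2}e^{-\nabla/\mathrm{poly}}W^{1/2}$, started at $I$, decreases $\Phi_\lambda$ by $\|\nabla\|_F^2/\mathrm{poly}$ per step. It reaches any inverse-polynomial gradient norm efficiently.

Let $C'=A^*CA^{*T}$. The matrix $U=C'^{-1/2}A^*C^{1/2}$ is orthogonal. The whitened signal has third moment $U\cdot T_0$, whose minimizer is $UW_\lambda U^T$. Run gradient descent on estimates of the two whitened tensors, obtaining $\hat W$ and $\hat W'$. These matrices are polynomially bounded, so they are nearly stationary for the true tensors too. By (4), they are close to $W_\lambda$ and $UW_\lambda U^T$.

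Take $S=\hat W^{1/2}\hat C^{-1/2}$ and $S'=\hat W'^{1/2}\hat C'^{-1/2}$, using the estimated covariances. Let $T,T'$ be the estimated third moments in these coordinates. Since $Q_\lambda\preceq I$, shrinking them by a factor $1-\delta/\mathrm{poly}$ ensures $Q(T),Q(T')\preceq I$. ∎

Put $\bar A=S'^{-1}US$. Then $\|\bar A-A^*\|\le\mathrm{poly}\cdot\delta$ and $\|\bar A^{-1}\|\le2\omega$. Transforming the guess directly to $S'A^0S^{-1}$ could amplify its error by the condition number of $S$. The following filter avoids this.

**Lemma A.3 (Filtering.)** *For each $\beta>0$, one can compute a linear map $\mathcal F$ with $\|\mathcal F(\bar A)-U\|\le\beta/2$. It increases both the spectral norm and the Frobenius norm by a factor of at most $\omega/\beta$.*

*Proof.* After orthogonal changes of basis given by singular value decompositions, we may assume $S=\operatorname{diag}(s_b)$ and $S'=\operatorname{diag}(s'_a)$. Put $r_{ab}=s_a'/s_b$ and $\tau=2\omega/\beta$. Define
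$$\mathcal F(E)_{ab}=\frac{r_{ab}}{1+r_{ab}^2/\tau^2}E_{ab}=\frac\tau2\operatorname{sech}\Big(\log\frac{r_{ab}}\tau\Big)E_{ab}.$$
The function $\operatorname{sech}$ is the characteristic function of a probability law (Bhatia, 2007, Chapter 5). So $\mathcal F$ is $\tau/2$ times an average of maps that multiply $E$ on both sides by diagonal unitary matrices. This gives the norm bounds.

Since $U=U^{-T}$, we have $U_{ab}=r_{ab}\bar A_{ab}=(\bar A^{-T})_{ab}/r_{ab}$. Hence $U=\mathcal F(\bar A)+\tau^{-2}\mathcal F(\bar A^{-T})$. The last term has norm at most $\omega/\tau=\beta/2$. ∎

### A.3 Cleaning

*Proof of Lemma 5.5.* The form $\langle E,\mathcal T(X,Y)\rangle=\langle T',(E\otimes X\otimes Y)T\rangle$ is symmetric in $E,X,Y$. Move $E$ to the left side and apply Cauchy–Schwarz:
$$|\langle E,\mathcal T(X,Y)\rangle|\le\|Q'^{1/2}E\|_F\,\|XQ^{1/2}\|_F\,\|Y\|.\tag{5}$$
Thus $X\mapsto\mathcal T(X,Y)$ increases the Frobenius norm by at most $\|Y\|$. This is the first bound.

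Write $M'_u$ for the slices of $T'$, so that $\mathcal T(ue_b^T,Y)=M_u'YM_b$. For a unit vector $u$, symmetry gives
$$\mathbb E\|\mathcal T(N,Y)^Tu\|^2=\sum_b\mathbb E\langle N,M_u'YM_b\rangle^2\le v(N)^2\operatorname{tr}(M_u'YQY^TM_u').\tag{6}$$
The trace is at most $\|Y\|^2\|M_u'\|_F^2\le\|Y\|^2$. Transposing exchanges the roles of $T$ and $T'$, so the same estimate holds for $\mathcal T(N,Y)u$. This is the second bound.

For the third bound, let $\|E\|_F=1$. Conditioning on $N$ gives
$$\mathbb E\langle E,\mathcal T(N,\Xi)\rangle^2\le v(\Xi)^2\,\mathbb E\|\mathcal T(N,E)\|_F^2\le v(\Xi)^2v(N)^2\sum_{a,b}\|M_a'EM_b\|_F^2.$$
The sum equals $\operatorname{tr}(Q'EQE^T)\le1$.

For the fourth bound, condition on $N$ and apply (6) to $\Xi$, with $Y=N$. Then use
$$\mathbb E\operatorname{tr}(M_u'NQN^TM_u')\le\|\mathbb ENN^T\|\,\|M'_u\|_F^2\le w(N)^2.$$
The transposed estimate is the same. ∎

*Proof of Lemma 5.6.* Let $\bar Y=\mathbb EY$ and $\mathcal M(X)=\mathcal T(X,\bar Y)+L'XL$. We claim that $\mathcal M$ increases both the spectral and the Frobenius norm by a factor of at most $1+\beta$. For the spectral norm, write
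$$\mathcal M(X)=[\,T'_{(1)},\ L'\,]\ \operatorname{diag}(X\otimes\bar Y,\ X)\ [\,T_{(1)},\ L\,]^T.$$
The outer factors are contractions, because $Q+L^2\preceq I$ and $Q'+L'^2\preceq I$. For the Frobenius norm, add the bound $|\langle E,L'XL\rangle|\le\|L'E\|_F\|XL\|_F$ to (5), and apply Cauchy–Schwarz with the same two inequalities.

*The mean.* By independence, $\bar X_t=\mathbb EX_t$ satisfies $\bar X_t=\mathcal M(\bar X_{t-1})+P'\bar YP$. If $T'=U\cdot T$, then $\mathcal T(U,U)+L'UL+P'UP=U$. The positive part is Lipschitz in Frobenius norm, and the square root is $\frac12$-Hölder in spectral norm. So in general this identity holds up to $O(\|T'-U\cdot T\|^{1/2})\le\beta$. Hence
$$\|\bar X_t-U\|\le(1+\beta)\|\bar X_{t-1}-U\|+3\beta.$$
For all $t\le t_*$, this gives $\|\bar X_t-U\|\le12t_*\beta$ and $\|\bar X_t\|\le2$.

*The fluctuation.* Let $N_t=X_t-\bar X_t$, and let $\Xi_t,\Xi_t'$ be the centered guesses. Then
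$$N_t=\mathcal M(N_{t-1})+\mathcal T(\bar X_{t-1},\Xi_t)+\mathcal T(N_{t-1},\Xi_t)+P'\Xi_t'P.$$
The four terms are pairwise uncorrelated. By Lemma 5.5,
$$v(N_t)^2\le\big((1+\beta)^2+\xi^2\big)v(N_{t-1})^2+5\xi^2.$$
Since $\beta,\xi^2\le1/t_*$, we get $v(N_t)=O(\xi\sqrt{t_*})$ for all $t\le t_*$.

We have $L^2,L'^2\preceq(1-h)I$, so $w(L'NL)\le(1-h)w(N)$. The matrices $P,P'$ are contractions of rank at most $d$, so $w(P'\Xi_t'P)\le\xi\sqrt d$. Lemma 5.5 and the triangle inequality now give
$$w(N_t)\le(1-h+\xi)\,w(N_{t-1})+2v(N_{t-1})+2\xi+\xi\sqrt d.$$
Here $1-h+\xi\le1-1/(4K)$ and $w(N_0)\le\xi\sqrt n$. After $t_*$ steps, the initial term contributes at most $\xi$. The remaining terms sum to $O(K\xi\sqrt{t_*+d})$. ∎

### A.4 Refinement, and proofs of Theorems 5.1 and 5.2

*Proof of Lemma 5.7.* Multiplying on the left by $O_0^T$, we may assume $O_0=I$. For orthogonal $O$, the condition $\|O-I\|\le\rho$ is equivalent to $\mathrm{sym}\,O\succeq(1-\rho^2/2)I$.

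*The iterates stay in this ball.* For feasible $X$,
$$Oe^{X/8}=\tfrac78O+\tfrac18O(I+X)+E,\qquad\|E\|\le\rho^2/32.$$
The symmetric part is therefore at least $1-(\frac7{16}+\frac1{32}+\frac1{32})\rho^2=1-\rho^2/2$.

*The correct direction is feasible.* Let $X_*=\log(O^TU)$. Since $\|O^TU-I\|\le3\rho/2$, we have $\|X_*\|\le1.6\rho$. Expanding $U=Oe^{X_*}$ gives
$$O(I+X_*)=U-\tfrac12X_*^2+E',\qquad\|E'\|\le\tfrac12\rho\|X_*\|^2+\tfrac16\|X_*\|^3\le2\rho^3.$$
Now $-X_*^2\succeq0$ and $\mathrm{sym}\,U\succeq(1-\rho^2/8)I$. As $\rho\le1/30$, the matrix $X_*$ satisfies (2) with slack $\Omega(\rho^2)$. In particular, the convex program can be solved efficiently.

*Progress.* For feasible $X$, the operator $\mu\mapsto X*\mu$ is skew-symmetric, with norm at most $2\rho D=1/15$. Apply the spectral theorem and the bound $|e^{i\theta}-1-i\theta|\le\theta^2/2$. For $0\le s\le1$, this gives
$$\|e^{sX}\cdot\mu-\mu-sX*\mu\|\le\frac{s^2}{30}\|X*\mu\|.\tag{7}$$
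Taking $X=X_*$ and $s=1$ shows that $\|X_**\mu\|\le\frac{30}{29}r_t$, which is the last claim of the lemma. It also shows that $\|O\cdot(\mu+X_**\mu)-U\cdot\mu\|\le r_t/29$.

The computed $X$ therefore satisfies $\|O\cdot(\mu+X*\mu)-U\cdot\mu\|\le r_t/29+3\delta$. Hence $\|X*\mu\|\le\frac{30}{29}r_t+3\delta$. Using (7) with $s=1/8$,
$$r_{t+1}\le\tfrac78r_t+\tfrac18\big(\tfrac1{29}r_t+3\delta\big)+\tfrac1{1920}\big(\tfrac{30}{29}r_t+3\delta\big)\le0.9r_t+\delta.\qquad∎$$

**From refinement to recovery.** Suppose we have a matrix within $\rho/4$ of $U$ in spectral norm. Its polar factor $O_0$ is then within $\rho/2$ of $U$. The estimates of $S\cdot\mu_D$ and $S'A^*\cdot\mu_D$ satisfy $\|\mu'-U\cdot\mu\|\le\mathrm{poly}\cdot\delta$. Lemma 5.7 gives $r_t\le\mathrm{poly}\cdot\delta$, and applying $S'^{-1}$ gives (R1).

For (R2), take $X$ from Lemma 5.7 and put $X'=-S^{-1}XS$. Then $\hat A=\bar Ae^{X'}$ and $\|X'*\mu_D\|\le\mathrm{poly}\cdot\delta$. Let $X''$ be the orthogonal projection of $X'$ onto the kernel of the Jacobian. Then $\|X'-X''\|_F\le\mathrm{poly}\cdot\delta/\gamma_D$, and $H=e^{X''}$ fixes $\mu_D$.

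The matrices $e^{sX''}$ preserve $C$, and the matrices $e^{sX'}$ are conjugate by $S$ to orthogonal matrices. So all of them have norm at most poly. The identity
$$e^{X'}-e^{X''}=\int_0^1e^{sX'}(X'-X'')e^{(1-s)X''}\,ds$$
now gives (R2). It remains, in each theorem, to get within $\rho/4$ of $U$.

*Proof of Theorem 5.1.* Apply Lemma A.3 with $\beta=\rho/4$. For small $c$ and $\delta$, we have $\|A^0-\bar A\|\le\beta^2/(2\omega)$. Hence $\|\mathcal F(A^0)-U\|\le\rho/4$. ∎

*Proof of Theorem 5.2.* Apply Lemma A.3 with $\beta=\rho/(96t_*)$, and take $J=O_D(t_*\log n)$.

The matrices $\sigma Z+\sigma\sqrt J(Z_j-\bar Z)$ are jointly Gaussian. Corresponding entries of the $j$th and $j'$th matrices have covariance $\sigma^2+\sigma^2J(\mathbf 1_{j=j'}-1/J)=\sigma^2J\,\mathbf 1_{j=j'}$. So the cloned guesses are i.i.d.

The hypothesis on $B$ gives $\|A^*+B-\bar A\|\le\beta^2/(2\omega)$. By Lemma A.3, the guesses have mean within $\beta$ of $U$, and their centered versions have $v$-norm at most
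$$\xi=\omega\sigma\sqrt J/\beta=O_D\big(\omega\sigma\,t_*^{3/2}\sqrt{\log n}\big).$$
Consequently,
$$K\xi\sqrt{t_*+d}=O_D\big(\omega\sigma K^3\sqrt{d+1}\,\log^{5/2}n\big).$$
For small $c_D$, this is below any prescribed constant. Together with Lemma A.2, this verifies the hypotheses of Lemma 5.6. Each run of (1) then has bias at most $\rho/8$ and $w$-norm at most $\rho/8$. Lemma A.1 combines $O_D(\log n)$ runs into a matrix within $\rho/4$ of $U$. ∎

### A.5 Proof of Theorem 5.3

Normalize so that $\|T_{(1)}\|=1$, and put $\gamma=n^{-\alpha'}$. We use $\mathcal T$ with $T'=T$. Taking $X=uu^T$ in (3) shows that $Q\succeq\gamma^2I/9$.

In this subsection, $\lesssim$ hides a factor $(\log n/\gamma)^{O_\alpha(1)}$. We choose $\alpha'$ so that all such factors are at most $n^{\alpha/4}$. The third central moment of $y$ is a known multiple of $A^*\cdot T$. We first assume that both tensors are known exactly.

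**Step 1: reaching small spectral error.** Split the rows in half. We use the second half to estimate the first half $A_I$, and then exchange their roles. Divide the second half into $O_\alpha(\log^2n)$ groups of $m_0$ rows each. Rescale each group $A_i$ so that $\mathbb EA_i^TA_i=I$.

Arrange the groups in $O(\log^2n)$ complete binary trees of depth $O_\alpha(1)$. Every tree has $A_I$ at its root, and all other nodes hold distinct groups. At a leaf, let $\hat A_i$ be the corresponding rescaled rows of $A^0$. At a node $i$ with children $j,l$, compute
$$\hat A_i=\big[A_iT_{(1)}(A_j\otimes A_l)^T\big](\hat A_j\otimes\hat A_l)T_{(1)}^TQ^{-1}.$$
The bracket is a block of the observed tensor. Writing $Y_j=A_j^T\hat A_j$, we have
$$\hat A_i=A_iV_i,\qquad V_i=\mathcal T(Y_j,Y_l)Q^{-1}.$$
The matrices $A_i,Y_j,Y_l$ are independent. By induction, every $V_i$ and every non-root $Y_i$ has mean $I$.

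Say that a centered matrix has *type $(p,q)$* if it is a sum $N_1+N_2$ of centered matrices with $v(N_1)\lesssim p$ and $v(N_2),w(N_2)\lesssim q$. Since $v(A_i^TA_i-I)\le\sqrt{2/m_0}$, the matrix $Y_i-I$ at a leaf has type $(\sigma+m^{-1/2},0)$.

Suppose $Y_j-I$ and $Y_l-I$ have type $(p,q)$, with $p,q\lesssim1$. Expand $\mathcal T(Y_j,Y_l)-Q$ and apply Lemma 5.5. The term that pairs the two $N_1$ parts has $v\lesssim p^2$. Every other term has $v,w\lesssim p+q$. So $V_i-I$ has type $(p^2,p+q)$, and
$$w(V_i-I)\lesssim\sqrt n\,p^2+p+q.\tag{8}$$
At a non-root node, conditioning on $V_i$ gives
$$v\big((A_i^TA_i-I)V_i\big)\le\sqrt{2/m_0}\,\big(1+w(V_i-I)\big).$$
Hence $Y_i-I$ has type $\big(m^{-1/2}+\sqrt{n/m}\,p^2,\ p+q\big)$.

In terms of $u=p\sqrt{n/m}$, one level sends $u$ to $\sqrt n/m+u^2$. Initially $u\le n^{-\alpha}+\sqrt n/m$, and $n^{-1/2}\le\sqrt n/m\le n^{-1/6}$. After $O_\alpha(1)$ levels, we therefore have $p\lesssim m^{-1/2}$ and $q\lesssim\sigma+m^{-1/2}$.

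Condition on $A_I$, which has norm $O(\sqrt{n/m})$ with high probability. The trees give independent unbiased estimates of $A_I$. By (8), their errors have $w$-norm
$$\lesssim\sqrt{n/m}\,\big(\sqrt n/m+\sigma\big)\lesssim n^{-\alpha}.$$
Apply Lemma A.1 to each half, with $w_0=n^{-\alpha/2}$. We obtain $\tilde A$ with $\|\tilde A-A^*\|\le r:=2n^{-\alpha/2}$.

**Step 2: the Jacobian survives compression.** Now split all the rows into four nearly equal groups $A_1,\dots,A_4$. Rescale them so that $\Gamma_i=A_i^TA_i$ has mean $I$. With high probability, $\|\Gamma_i\|=O(n/m)$. Define
$$F(A)=\big((A_i\otimes A_j\otimes A_l)T\big)_{i<j<l}.$$
We claim that, with high probability, its derivative satisfies $\|F'(A^*)E\|\gtrsim\|E\|_F$ for all $E$.

Let $\Psi$ be a linear map from matrices to operators of polynomial dimension, with $\|\Psi(\zeta\zeta^T)\|\le b\|M_\zeta\|^2$ for all $\zeta$. The matrix $\Gamma_i$ is an average of $\Theta(m)$ terms $\zeta\zeta^T$ with $\zeta\sim N(0,I)$. Truncate at $\|M_\zeta\|^2=O(\log n)$. By the Gaussian series bound, this changes no term with high probability, and it changes the mean of $\Psi(\zeta\zeta^T)$ by at most $b/n$. Matrix Hoeffding then gives, with high probability,
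$$\|\Psi(\Gamma_i-I)\|\lesssim b/\sqrt m.\tag{9}$$

Let $E_i$ be the rescaled blocks of $E$. The expansion of $\|F'(A^*)E\|^2$ consists of terms of two kinds, with $i,j,l$ distinct:
$$\operatorname{tr}\big(E_i\,\mathcal T(\Gamma_j,\Gamma_l)\,E_i^T\big)\qquad\text{and}\qquad\big\langle E_i^TA_i,\ \mathcal T(A_j^TE_j,\Gamma_l)\big\rangle.$$
We have $\mathcal T(X,\zeta\zeta^T)=M_\zeta XM_\zeta$. Apply (9) with $X=\Gamma_j$ held fixed, and again with $X=I$. This gives $\|\mathcal T(\Gamma_j,\Gamma_l)-Q\|\lesssim n/m^{3/2}$. Applied to the operator $X\mapsto M_\zeta XM_\zeta$, it gives $\|\mathcal T(X,\Gamma_l-I)\|_F\lesssim\|X\|_F/\sqrt m$ for all $X$. So we may replace every displayed $\Gamma$ by $I$, at a total cost $\lesssim(n/m^{3/2})\|E\|_F^2$.

Define a symmetric operator $\mathcal B$ on $\mathbb R^{n\times n}$ by
$$\langle X,\mathcal BX'\rangle=\big\langle(XQ^{-1/2}\otimes I\otimes I)T,\ (I\otimes X'Q^{-1/2}\otimes I)T\big\rangle.$$
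On 4-tuples of matrices, let $\mathbf B=2(\mathbf 1\mathbf 1^T-I_4)\otimes\mathcal B$, and let $\mathbf A$ multiply the $i$th entry on the left by $A_i$. Each index lies in three triples, and each pair of indices lies in two. So after the replacement, the quadratic form equals
$$\big\langle\tilde E,\ (3I+\mathbf A\mathbf B\mathbf A^T)\tilde E\big\rangle,\qquad\tilde E=(E_iQ^{1/2})_{i\le4}.$$

The map $X\mapsto(XQ^{-1/2}\otimes I\otimes I)T$ is an isometry, so $\|\mathcal B\|\le1$. By (3),
$$3\|X\|_F^2+6\langle X,\mathcal BX\rangle=\|(XQ^{-1/2})*T\|^2\ge\gamma^2\|X\|_F^2.$$
The eigenvalues of $\mathbf B$ are those of $\mathcal B$ multiplied by $6$ or by $-2$. Hence $3I+\mathbf B\succeq\gamma^2I$.

It remains to pass from $\mathbf B$ to $\mathbf A\mathbf B\mathbf A^T$. For a unit vector $u$,
$$|\langle\zeta u^T,\mathcal BX\rangle|=|\langle XQ^{-1/2},\,M_{Q^{-1/2}u}M_\zeta\rangle|\lesssim\|M_\zeta\|\,\|X\|_F.$$
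So the operator $X\mapsto\mathcal B(\zeta\zeta^T\mathcal BX)$ has norm $\lesssim\|M_\zeta\|^2$. By (9), $\|\mathbf B(\mathbf A^T\mathbf A-I)\mathbf B\|\lesssim m^{-1/2}$.

Let $\theta\le-1$ be an eigenvalue of $\mathbf A\mathbf B\mathbf A^T$ with unit eigenvector $f$, and put $g=\mathbf B\mathbf A^Tf$. Then $\mathbf Ag=\theta f$, so $\|g\|\ge1/\|\mathbf A\|$. Also,
$$(\theta I-\mathbf B)g=\mathbf B(\mathbf A^T\mathbf A-I)\mathbf B\mathbf A^Tf.$$
Thus the distance from $\theta$ to the spectrum of $\mathbf B$ is $\lesssim\|\mathbf A\|^2m^{-1/2}\lesssim n/m^{3/2}\le n^{-3\alpha/2}$. It follows that $3I+\mathbf A\mathbf B\mathbf A^T\succeq\gamma^2I/2$. This proves the claim.

**Step 3: contraction.** Let $\mathcal C=\{A:\|A-\tilde A\|\le r\}$. This convex set contains $A^*$. For $A\in\mathcal C$, the tensors in $(F'(A)-F'(A^*))E$ are sums of terms of the forms
$$(E_i\otimes\Delta_j\otimes A_l)T\qquad\text{and}\qquad(E_i\otimes\Delta_j\otimes\Delta_l)T,$$
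up to the order of the factors. Here the $\Delta_j$ are blocks of $A-A^*$, so $\|\Delta_j\|=O(r)$. By (9), $\|\mathcal T(I,\Gamma_l)\|\le2$, so every such term has norm $O(r\|E\|_F)$.

Hence $F'$ varies by $O(r)$ on $\mathcal C$. By Step 2, $F'(\tilde A)$ is injective and $\|F'(\tilde A)^+\|\lesssim1$. Iterate
$$A\leftarrow\operatorname{Proj}_{\mathcal C}\Big(A-F'(\tilde A)^+\big(F(A)-F(A^*)\big)\Big),$$
where the projection is in Frobenius norm. Before the projection, the new error is
$$F'(\tilde A)^+\int_0^1\Big(F'(\tilde A)-F'\big(A^*+s(A-A^*)\big)\Big)(A-A^*)\,ds.$$
Its norm is $\lesssim r\|A-A^*\|_F$, and so is at most $\frac12\|A-A^*\|_F$. The projection does not increase it.

**Sampling error.** The trees have constant depth. By Markov's inequality, all their matrices have polynomial norm with high probability. Lemma A.1 uses $O(\log n)$ rounds, each of which is $O(1)$-Lipschitz in Frobenius norm. So errors in the two tensors are amplified only polynomially in Step 1. In Step 3, they add a polynomial multiple of their size to each step of a contraction. Inverse-polynomial accuracy therefore suffices. ∎

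### A.6 Proof of Theorem 5.4

All angles lie in $\mathbb R/\mathbb Z$.

**A system of equations.** Put $\ell'=\ell\lceil\log_2q\rceil$, and take $\ell'^2$ samples $(a_i,b_i)$. Let the $i$th row of the $0/1$ matrix $H$ list the binary digits of $a_i$.

In the LWE case, $b=Hs'+e$, where $s'$ lists the angles $2^js_l/q$. In the uniform case, with high probability, no vector of angles $s'$ brings $Hs'$ within $1/10$ of $b$ in every coordinate. To see this, round $s'$ to a grid of spacing $1/(10\ell')$. A union bound gives probability at most $(10\ell')^{\ell'}(2/5)^{\ell'^2}=o(1)$.

With high probability, every row of $H$ has at least two ones. Suppose row $i$ has ones in positions $l_1,\dots,l_p$. Introduce new variables $c_1,\dots,c_p$ for this row, put $c_0=c_p$, and impose
$$s'_{l_j}+c_{j-1}-c_j=0\quad(j<p),\qquad s'_{l_p}+c_{p-1}-c_p=b_i.$$
These equations sum to $(Hs')_i=b_i$, and they can be solved for the $c_j$ whenever that holds. Call them the *main* equations. The numbers of main equations and main variables are at most $\nu_0=2\ell^6$.

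Add variables until there are $\nu\ge3\nu_0$ in total, with $\nu$ divisible by $3$. Partition them into triples, each containing at most one main variable. For each triple, impose the *padding* equation that its sum is zero. Every equation $\mathsf e$ now has the form $\pm\theta_a\pm\theta_b\pm\theta_c=\phi_{\mathsf e}$. Distinct equations involve distinct triples of variables.

**The prior.** Identify $\mathbb R^n$ with $\mathbb C^\nu$, so that $n=2\nu$. Give each padding equation weight $p_{\mathsf e}=1/(2\nu)$, and each main equation weight $p_{\mathsf e}=\nu^{-3}$. For $a\in\{1,\dots,\nu\}$, let $\pi_a$ be the total weight of the equations containing $a$. Put $r_a^2=3+a/(1-\nu\pi_a)$. Generate $x$ as follows.

- With probability $p_{\mathsf e}$, the vector $x$ has entries $e^{2\pi it_a},e^{2\pi it_b},e^{2\pi it_c}$ on the variables of $\mathsf e$, and zeros elsewhere. The angles have joint density $1+\frac12\cos2\pi(\pm t_a\pm t_b\pm t_c)$, with the signs of $\mathsf e$.
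- With probability $(1/\nu-\pi_a)/r_a^2$, only $x_a$ is nonzero. It has modulus $r_a$ and a uniform angle.
- With the remaining probability, $x=0$.

This uses four latent variables: one selector and three angles. The prior does not depend on the right-hand sides $\phi_{\mathsf e}$.

Within each outcome, the angles are uniform and pairwise independent. So $\mathbb Ex=0$ and $C=I/(2\nu)$. Moreover, the matrix $\Omega=\mathbb E\|x\|^2xx^T$ is block diagonal, and it equals $(3+a)/(2\nu)$ times the identity on plane $a$.

The third moment has one term for each equation. By symmetry, the padding terms alone give a scalar $Q$, with flattening singular values $\Theta(1/\nu)$. The main terms have total norm $O(\nu_0/\nu^3)$. So $Q(T_0)$ has condition number at most $2$. By Remark 1(a), the prior is $(32,0)$-balanced, with $\Lambda=n^{O(1)}$.

**Simulating the inputs.** Let $A_\theta=\operatorname{diag}(e^{2\pi i\theta_a})$, which is an orthogonal matrix. The law of $A_\theta x$ is obtained by shifting the argument of each cosine by $\pm\theta_a\pm\theta_b\pm\theta_c$. We give the learner samples in which this shift is $\phi_{\mathsf e}$ instead. We also give it the guess $I+\sigma Z$.

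In the LWE case, some $\theta$ with at most $2\nu_0$ nonzero entries satisfies every equation up to $\|e\|_\infty$. Each simulated sample is then within $O(\|e\|_\infty)$ of $A_\theta x$ in total variation. The guess is within $\|A_\theta-I\|_F/(2\sigma)=O(\sqrt{\nu_0}/\sigma)$ of $A_\theta+\sigma Z$.

Suppose that $\sigma\ge\nu_0$, and that $\varsigma$ is a small enough inverse polynomial in $n$. Then the learner's whole input is within $o(1)$ of a valid instance with $A^*=A_\theta$.

**Reading the output.** Take $\epsilon$ to be a small enough inverse polynomial in $n$, and suppose $\hat A$ satisfies (R1) for $D=4$. All approximations in the next two sentences are up to $n^{O(1)}\epsilon$. The second moments show that $\hat A$ is nearly orthogonal. The fourth moments then give $\hat A\Omega\hat A^T\approx\Omega$.

The distinct eigenvalues of $\Omega$ are at least $1/(2\nu)$ apart. So $\hat A$ is within $n^{O(1)}\epsilon$ of a block diagonal orthogonal matrix $O$, which we obtain by rounding its $2\times2$ blocks. Let $e^{2\pi i\hat\theta_a}$ be the first column of block $a$ of $O$.

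For an equation $\mathsf e$, evaluate third moments on these columns for its three variables. The value for $Ox$ is $p_{\mathsf e}/16$. The value for $A_\theta x$ is
$$\frac{p_{\mathsf e}}{16}\cos2\pi\big(\pm(\hat\theta_a-\theta_a)\pm(\hat\theta_b-\theta_b)\pm(\hat\theta_c-\theta_c)\big).$$
Hence $\hat\theta$ satisfies every equation up to $n^{O(1)}\sqrt\epsilon+\|e\|_\infty$. Let $\hat s'$ be the part of $\hat\theta$ that corresponds to $s'$. Summing the main equations of each row shows that $H\hat s'$ is within $1/10$ of $b$ in every coordinate.

Our distinguisher runs the learner for its stated time and checks this condition. It accepts with probability at least $0.9-o(1)$ in the LWE case, and with probability $o(1)$ in the uniform case.

**Parameters.** For polynomial LWE, take $n=\ell^{O(1)}$ large enough that $n^\alpha\ge\nu_0$ and $n\ge6\nu_0$. Both the running time and $1/\varsigma$ are then polynomial in $\ell$. For subexponential LWE, take $\log n$ to be a small constant multiple of $\ell^b$. The running time is then at most $2^{\ell^b}$, the noise level $2^{-\ell^b}$ is small enough, and $\nu_0=\mathrm{polylog}\,n$. ∎
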